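\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cz}{\check{\boldsymbol{z}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\hat{\boldsymbol{\theta}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\stdn}{N(\boldsymbol{0},\boldsymbol{I}_d)}

\title{A Short Proof of Oracle-Risk Consistency for\\
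Shrinkage--Thresholding Rules in Normal Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Jiang's oracle-risk consistency
theorem for NOMAD, an estimator of a normal mean vector that minimizes a
plug-in risk over a sieve of shrinkage-thresholding rules. In the limit, an
admissible rule acts only through its value at one point, which is a pair of
real numbers. A law of large numbers on a fixed rectangle therefore controls
the loss, the risk and the approximate risk over the whole class at once. The
argument needs no entropy bound and no restriction on the sieve dimension. It
gives convergence in mean, both for the risk of the selected rule and for the
loss on the data used to select it. We also show that the Tweedie accuracy
assumption of the theorem forces the limiting signal distribution to be a
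point mass, and that the theorem is false without this assumption.
\end{abstract}

\section{Introduction}

James and Stein showed that shrinkage lowers the quadratic risk of estimating
three or more normal means \cite{js}, and this raised the question of how the
data should set the amount of shrinkage. One answer is to minimize an estimate
of the risk over a family of rules. Stein's unbiased risk estimate
\cite{stein} has been used in this way for wavelet thresholding \cite{dj}, for
heteroscedastic linear shrinkage \cite{xkb}, and for ridge, lasso and pretest
rules \cite{ak}. Jiang \cite{jiang} recently proposed a different criterion,
which substitutes Tweedie's estimate \cite{efron} for the unknown mean in the
risk. Its minimizer over a class of rules indexed by two functions is called
NOMAD. The main consistency theorem of that paper \cite[Theorem~6.1]{jiang}
says that, in dimension $d$, NOMAD attains the best risk in the class up to
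$o_{\mathbb P}(d)$.

This paper proves that theorem by reducing it to two scalar parameters. The
functions that index a rule are evaluated only at a vector of sample averages.
This vector converges to a deterministic point, and the point is the same
under the true mean and under the plug-in mean. Hence every rule behaves like
a rule with a constant threshold and a constant exponent. Uniform convergence
is needed only over a rectangle in the plane, and the sieve needs to
approximate only one constant pair.

The original proof is deferred to a supplement of \cite{jiang}, which we have
not seen, and we know of no other proof. Our comparison is with the route
described in the main text of that paper. There the approximate risk is shown
to track the risk uniformly over spline sieves of dimension $o(d)$, inside a
function class that is compact in a $C^1$ metric and contains an oracle
minimizer. We use neither the spline structure, the dimension bound, the $C^1$
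compactness nor the oracle minimizer, and we quote no lemma from \cite{jiang}.

The tools are classical. The closest earlier arguments are those of Xie, Kou
and Brown \cite{xkb} and Abadie and Kasy \cite{ak}, who deduce oracle
optimality from the uniform closeness of a criterion to the loss. Averaging
over a uniformly chosen coordinate comes from compound decision theory
\cite{robbins} and is also used in \cite{ak}. Our finite-net step is the usual
proof of a uniform law of large numbers over a compact parameter set; see
\cite{rao,jennrich}. The idea that a plug-in mean should reproduce the
aggregate features of the true mean appears, for the Euclidean norm, in
Beran's work on bootstrapping the Stein estimator \cite{beran}. What we add is
the reduction that makes these tools sufficient for NOMAD.

\paragraph*{Contributions and Organization}
First, we recall the estimators (Section~\ref{sec:model}) and identify the
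approximate risk with the exact risk at the plug-in mean
(Section~\ref{sec:approx}). Second, we state the consistency theorem, with a
stronger conclusion, and the two lemmas from which it follows
(Sections~\ref{sec:assumptions}--\ref{sec:reduction}). Third, we examine the
Tweedie accuracy assumption (Section~\ref{sec:tweedie}); the consistency proof
does not depend on this part. Section~\ref{sec:discussion} discusses
extensions. All proofs are in the Supplement at the end of the paper.

\section{Normal Mean Model and Shrinkage-Thresholding Rules}\label{sec:model}

We observe $\cz=\bth+\beps$, where $\bth=\bth^{(d)}\in\R^d$ is deterministic
and $\beps\sim\stdn$. Limits are taken as $d\to\infty$ unless stated
otherwise. Fix the rectangle $K=[0,t_{\max}]\times[0,c_{\max}]$, where
$c_{\max}<1$, and put
\[
T_k(z)=z-a\,\sgn(z)|z|^{1-b},\qquad k=(a,b)\in K,\quad z\in\R .
\]
Since $0<1-c_{\max}\le 1-b\le1$,
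\begin{equation}\label{eq:T}
(k,z)\mapsto T_k(z)\text{ is continuous},\qquad
|T_k(z)|\le(1+t_{\max})(1+|z|).
\end{equation}
A map $(t,c):\R^d\to K$ defines the estimator $\hth_{t,c}(\bz)$ whose $i$th
coordinate is $T_{(t(\bz),c(\bz))}(z_i)$. These are the untruncated GEST rules
over which NOMAD is defined in \cite[Section~4.1]{jiang}. The risk of such a
rule at a mean $\bmu\in\R^d$ is
\[
R(t,c;\bmu)=\E_{\bxi}\|\hth_{t,c}(\bmu+\bxi)-\bmu\|_2^2,\qquad \bxi\sim\stdn .
\]
The expectation is over $\bxi$ alone, so $R$ is random when its arguments are.

\section{Approximate Risk as a Plug-in Risk}\label{sec:approx}

Let $\widehat l_d'$ be an estimator of the marginal score, and let
$\hat\mu_i=\check z_i+\widehat l_d'(\check z_i)$ be Tweedie's estimate. Write
$\phi$ for the standard normal density and $\partial_i=\partial/\partial z_i$.
The approximate risk of \cite[Section~3.2]{jiang} is
\begin{equation}\label{eq:Rhat}
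\hat R(t,c)=d+\int_{\R^d}\sum_{i=1}^d\bigl\{t^2|z_i|^{2-2c}-2D_i\bigr\}
\prod_{j=1}^d\phi(z_j-\hat\mu_j)\,d\bz,
\end{equation}
where $t=t(\bz)$, $c=c(\bz)$ and
\[
D_i=|z_i|^{-c}\bigl\{z_i\,\partial_it-t\,z_i\ln|z_i|\,\partial_ic+t(1-c)\bigr\}.
\]
(In \cite{jiang}, $z_i\partial_i$ is written $|z_i|\,\partial/\partial|z_i|$.)
Jiang obtains this formula from Stein's identity. We undo that step, and no
derivative of a rule appears afterwards. The next statement is
\cite[Proposition~1]{jiang} at the mean $\hmu$; we include its proof for
completeness.

\begin{proposition}\label{prop:stein}
If $(t,c):\R^d\to K$ is locally Lipschitz and its partial derivatives grow at
most polynomially, then $\hat R(t,c)=R(t,c;\hmu)$.
\end{proposition}

\section{Consistency Theory in the Canonical Model}\label{sec:theory}

\subsection{Primitive assumptions}\label{sec:assumptions}

We restate the assumptions of \cite[Section~6.1]{jiang} under their original
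labels.

\paragraph*{(A) Admissible class}
A fixed map $\psi:\R\to\R^{q_t}\times\R^{q_c}$ is $C^2$, and $\psi$, $\psi'$
and $\psi''$ grow at most polynomially. The summary
$s(\bz)=d^{-1}\sum_i\psi(z_i)$ satisfies $\mathbb P\{s(\cz)\in\cS\}\to1$ for a
fixed compact set $\cS=\cS_t\times\cS_c$. The class $\cF$ consists of all
pairs $\eta=(\tau,\gamma)$ of $C^2$ maps $\tau:\cS_t\to[0,t_{\max}]$ and
$\gamma:\cS_c\to[0,c_{\max}]$ such that
\[
\|\nabla\tau\|_\infty+\|D^2\tau\|_\infty\le L_t,\qquad
\|\nabla\gamma\|_\infty+\|D^2\gamma\|_\infty\le L_c .
\]
We regard $\eta$ as the $K$-valued map $(u,v)\mapsto(\tau(u),\gamma(v))$. It
induces the rule $(t,c)=\eta\circ s$, for which we write $\hth_\eta$,
$R(\eta;\bmu)$ and $\hat R(\eta)$.

\paragraph*{(B) Sieve}
The sets $\cF_d\subset\cF$ are tensor-product spline sieves of order at least
three, whose two dimensions diverge and are $o(d)$. Each $\eta\in\cF$ is the
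limit, in the $C^1$ metric on $\cS$, of some sequence $\eta_d\in\cF_d$.

\paragraph*{(C) Signal and score}
The measures $G_d=d^{-1}\sum_i\delta_{\theta_i}$ converge weakly to a
probability measure $G$, and $\sup_d\int e^{\lambda_0|x|}\,dG_d(x)<\infty$ for
some $\lambda_0>0$. Let $l_d'$ and $l'$ be the logarithmic derivatives of the
densities $\phi*G_d$ and $\phi*G$. For some deterministic $a_d\to\infty$ and
some constants $C_M$ and $q\ge2$,
\begin{gather}
\sup_{|z|\le a_d}|\widehat l_d'(z)-l'(z)|\overset{p}{\to}0,\qquad
\sup_{|z|\le a_d}|l_d'(z)-l'(z)|\to0,\label{eq:score}\\
\bigl(|\widehat l_d'(z)|+|l_d'(z)|\bigr)^2\le C_M(1+|z|^q)
\quad\text{for all $z$ and $d$}.\label{eq:envelope}
\end{gather}
The last requirement is the Tweedie accuracy condition
\begin{equation}\label{eq:tweedie}
\frac1d\sum_{i=1}^d
\E\bigl[\{\check z_i+l_d'(\check z_i)-\theta_i\}^2\bigr]\to0 .
\end{equation}

\paragraph*{Conventions}
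Both $R$ and $\hat R$ integrate over all of $\R^d$, so $\eta$ needs values
outside $\cS$. These are left implicit in \cite{jiang}. We take the members of
$\cF$ to be continued to $\R^{q_t+q_c}$ as an equicontinuous family of
$K$-valued Lipschitz maps. On $\cS$ itself, equicontinuity is implied by the
compactness of $\cF$ used in \cite[Section~6.2]{jiang}. When $\cS$ is a box,
as is usual for tensor-product splines, or any convex set, composition with
the nearest-point projection onto $\cS$ gives such a continuation, by the
gradient bounds in (A). Proposition~\ref{prop:stein} then applies to every
$\eta\in\cF$. Section~\ref{sec:discussion} comments on other continuations.

The score estimator and the minimizer below are taken to be measurable. The
suprema over $\cF$ are measurable, because $\cF$ is separable under locally
uniform convergence and the functionals involved are continuous in that
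topology.

\subsection{Oracle-risk consistency}\label{sec:main}

Let $\tilde\eta_d=(\tilde\tau_d,\tilde\gamma_d)$ minimize $\hat R$ over
$\cF_d$, and put
\[
\hth_{\mathrm{NOMAD}}=\hth_{\tilde\eta_d}(\cz),\qquad
R^\star(\bth)=\inf_{\eta\in\cF}R(\eta;\bth).
\]

\begin{theorem}[Oracle-risk consistency]\label{thm:main}
Under (A), (B) and (C),
\begin{align}
\E\bigl|R(\tilde\eta_d;\bth)-R^\star(\bth)\bigr|&=o(d),\label{eq:main1}\\
\E\bigl|\,\|\hth_{\mathrm{NOMAD}}-\bth\|_2^2-R^\star(\bth)\bigr|&=o(d).
\label{eq:main2}
\end{align}
\end{theorem}

\begin{remark}
By Markov's inequality, \eqref{eq:main1} gives
$R(\tilde\eta_d;\bth)-R^\star(\bth)=o_{\mathbb P}(d)$, which is
\cite[Theorem~6.1]{jiang}. The risk of NOMAD in that theorem could also be
read as $\E\|\hth_{\mathrm{NOMAD}}-\bth\|_2^2$, with the selection step inside
the expectation. That reading is covered by \eqref{eq:main2}.
\end{remark}

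\subsection{Reduction to two scalar parameters}\label{sec:reduction}

Call a function \emph{tame} if it is continuous and grows at most
polynomially. Let $H$ be a probability measure on $\R$ with all moments
finite. We say that a sequence of possibly random vectors
$\bmu=\bmu^{(d)}\in\R^d$ has \emph{limit law} $H$ if
\[
\E\Bigl|\frac1d\sum_{i=1}^dg(\mu_i)-\int g\,dH\Bigr|\to0
\qquad\text{for every tame }g:\R\to\R .
\]

\begin{lemma}[Common limit law]\label{lem:law}
Under (C), both $\bth$ and $\hmu$ have limit law $G$.
\end{lemma}

The limit law determines the asymptotic loss and risk of every admissible
rule. For independent $X\sim H$ and $W\sim N(0,1)$, define
\[
r_H(k)=\E\bigl[\{T_k(X+W)-X\}^2\bigr],\qquad s_H=\E\,\psi(X+W).
\]

\begin{lemma}[Two-parameter limit]\label{lem:limit}
Let $\cF$ be as in (A), let $\bmu$ have limit law $H$, and let $\bxi\sim\stdn$
be independent of $\bmu$. Then $r_H$ is continuous on $K$,
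$s(\bmu+\bxi)\overset{p}{\to}s_H$, and
\begin{align}
\E\sup_{\eta\in\cF}\bigl|d^{-1}\|\hth_\eta(\bmu+\bxi)-\bmu\|_2^2
-r_H(\eta(s_H))\bigr|&\to0,\label{eq:loss}\\
\E\sup_{\eta\in\cF}\bigl|d^{-1}R(\eta;\bmu)-r_H(\eta(s_H))\bigr|&\to0.
\label{eq:risk}
\end{align}
\end{lemma}

\subsection{Role of the Tweedie accuracy condition}\label{sec:tweedie}

The left side of \eqref{eq:tweedie} is the Bayes risk under the prior $G_d$.
In view of the continuity of Bayes risk under Gaussian noise \cite{wv}, one
should expect the condition to be restrictive. It is nevertheless needed,
because posterior means are less dispersed than the parameters they estimate
\cite{louis,jis}.

\begin{proposition}\label{prop:scope}
(i) Under (C), the measure $G$ is a point mass.
(ii) If \eqref{eq:tweedie} is dropped and the other assumptions are kept,
then $d^{-1}\{R(\tilde\eta_d;\bth)-R^\star(\bth)\}$ can converge in
probability to a positive constant.
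\end{proposition}

\section{Discussion}\label{sec:discussion}

The proof uses little of (B). It needs only a sequence $\eta_d\in\cF_d$ whose
values at the single point $s_G$ approach a minimizer of $r_G$. The theorem
therefore also holds when $\cF_d$ is all of $\cF$, and when $\cF_d$ consists
of the constant pairs. To first order, minimizing over two numbers does as
well as minimizing over two functions.

If $\hat R(\eta)=R(\eta;\hmu)$ is taken as the definition of the criterion,
Proposition~\ref{prop:stein} is not needed, and the form of the rule enters
only through \eqref{eq:T}. The same proof then covers the positive-part rules
$T_k(z)=(1-a|z|^{-b})_+z$, with $T_k(0)=0$, for any finite $c_{\max}$. This
includes soft thresholding. With this definition, the regularity of the
continuation outside $\cS$ matters only in the last paragraph of the proof of
Lemma~\ref{lem:limit}. It plays no role if $\cS$ is understood to contain the
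summary with probability tending to one under the plug-in law as well, since
that paragraph can then be applied on this event.

Assumption (C) enters only through Lemma~\ref{lem:law}, and the proof does not
use the degeneracy of $G$. Whenever $\bth$ has limit law $G$, the theorem thus
holds with $\hmu$ replaced by any data-dependent vector with limit law $G$.
For a nondegenerate $G$, this suggests building the plug-in vector from an
estimate of $G$ instead of from posterior means. We do not treat the
correlated extensions in \cite[Section~8]{jiang}.

\section*{Supplement: Proofs}

\subsection*{S.1\quad Proof of Proposition~\ref{prop:stein}}

We use Stein's lemma \cite[Lemma~1]{stein}: if $W\sim N(0,1)$ and $h$ is
locally absolutely continuous with $\E|h'(W)|<\infty$, then
$\E[Wh(W)]=\E h'(W)$.

Put $h_i(\bz)=t(\bz)\sgn(z_i)|z_i|^{1-c(\bz)}$. As a function of $z_i$, it is
continuous on $\R$ and locally Lipschitz away from zero, with derivative $D_i$
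almost everywhere. For some $C$ and $p$,
\[
|D_i(\bz)|\le C(1+\|\bz\|_2)^p(1+|z_i|^{-c_{\max}}).
\]
Since $c_{\max}<1$, it follows that $h_i$ is locally absolutely continuous in
$z_i$ and that $D_i$ is integrable under $N(\bmu,\boldsymbol I_d)$ for every
fixed $\bmu$. Evaluating $h_i$ and $D_i$ at $\bmu+\bxi$ and applying Stein's
lemma in each coordinate gives
\[
R(t,c;\bmu)=\sum_{i=1}^d\E\bigl[(\xi_i-h_i)^2\bigr]
=d+\sum_{i=1}^d\E\bigl[h_i^2-2D_i\bigr].
\]
At $\bmu=\hmu$ the right side is \eqref{eq:Rhat}.\qed

\subsection*{S.2\quad Proof of Lemma~\ref{lem:law}}

Let $I$ be uniform on $\{1,\dots,d\}$ and independent of everything else, so
that $\theta_I\sim G_d$. By the exponential moment bound and
\eqref{eq:envelope}, each absolute moment of $\theta_I$, $\check z_I$ and
$\hat\mu_I$ is bounded in $d$. For tame $g$, the sequences $g(\theta_I)$ and
$g(\hat\mu_I)$ are therefore uniformly integrable. Weak convergence now gives
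$\int g\,dG_d\to\int g\,dG$, with a finite limit. This is the claim for
$\bth$.

The event $\{|\check z_I|\le a_d\}$ has probability tending to one, and on it
\[
|\hat\mu_I-\theta_I|\le\sup_{|z|\le a_d}|\widehat l_d'(z)-l_d'(z)|
+|\check z_I+l_d'(\check z_I)-\theta_I| .
\]
The two terms tend to zero in probability, by \eqref{eq:score} and
\eqref{eq:tweedie}. Since $\theta_I$ is tight and $g$ is uniformly continuous
on compact sets, $g(\hat\mu_I)-g(\theta_I)\overset{p}{\to}0$. Uniform
integrability then yields
\[
\E\Bigl|\frac1d\sum_{i=1}^d\{g(\hat\mu_i)-g(\theta_i)\}\Bigr|
\le\E|g(\hat\mu_I)-g(\theta_I)|\to0,
\]
which proves the claim for $\hmu$.\qed

\subsection*{S.3\quad Proof of Lemma~\ref{lem:limit}}

For tame $g:\R^2\to\R$, write $P_dg=d^{-1}\sum_ig(\mu_i,\xi_i)$ and
$Pg=\E g(X,W)$. The functions $g_1(x)=\E g(x,W)$ and $g_2(x)=\E[g(x,W)^2]$ are
tame, by dominated convergence. Given $\bmu$, the mean of $P_dg$ is
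$d^{-1}\sum_ig_1(\mu_i)$, which tends to $Pg$ in $L^1$. Its conditional
variance is at most $d^{-2}\sum_ig_2(\mu_i)$, which has expectation $O(1/d)$.
Hence
\begin{equation}\label{eq:lln}
\E|P_dg-Pg|\to0 .
\end{equation}
Taking $g(x,w)$ to be each coordinate of $\psi(x+w)$ shows that
$S_d:=s(\bmu+\bxi)\overset{p}{\to}s_H$.

Let $\ell_k(x,w)=\{T_k(x+w)-x\}^2$, so that $r_H(k)=P\ell_k$, and let
\[
\omega_\delta=\max\{|\ell_k-\ell_{k'}|:\ k,k'\in K,\ \|k-k'\|_2\le\delta\}.
\]
By \eqref{eq:T} and the compactness of $K$, the functions $\ell_k$ and
$\omega_\delta$ are continuous and bounded by a single polynomial, and
$\omega_\delta\to0$ pointwise as $\delta\downarrow0$. Thus
$P\omega_\delta\to0$ as $\delta\downarrow0$, and in particular $r_H$ is
uniformly continuous. If $N\subset K$ is a finite $\delta$-net, then
\[
V_d:=\sup_{k\in K}|P_d\ell_k-r_H(k)|
\le\sum_{k\in N}|P_d\ell_k-P\ell_k|+P_d\omega_\delta+P\omega_\delta .
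\]
By \eqref{eq:lln}, $\limsup_d\E V_d\le2P\omega_\delta$ for every $\delta>0$.
So $\E V_d\to0$.

The normalized loss in \eqref{eq:loss} equals $P_d\ell_k$ at $k=\eta(S_d)$.
The supremum in \eqref{eq:loss} is therefore at most
\[
V_d+\sup_{\eta\in\cF}\bigl|r_H(\eta(S_d))-r_H(\eta(s_H))\bigr| .
\]
The second term is bounded. It tends to zero in probability, because
$S_d\overset{p}{\to}s_H$, the class $\cF$ is equicontinuous at $s_H$, and
$r_H$ is uniformly continuous. This proves \eqref{eq:loss}. Since
$R(\eta;\bmu)$ is the conditional expectation of the loss given $\bmu$,
Jensen's inequality gives \eqref{eq:risk}.\qed

\subsection*{S.4\quad Proof of Theorem~\ref{thm:main}}

Put $\rho(\eta)=r_G(\eta(s_G))$. By Lemma~\ref{lem:law}, we may apply
Lemma~\ref{lem:limit} with $H=G$ to $(\bmu,\bxi)=(\bth,\beps)$, and also to
$\bmu=\hmu$ with a fresh noise vector $\bxi$. In view of
Proposition~\ref{prop:stein}, there are random variables $\Delta_d$ with
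$\E\Delta_d\to0$ such that each of
\[
d^{-1}\|\hth_\eta(\cz)-\bth\|_2^2,\qquad d^{-1}R(\eta;\bth),\qquad
d^{-1}\hat R(\eta)
\]
lies within $\Delta_d$ of $\rho(\eta)$, simultaneously for all $\eta\in\cF$.

Let $k^\star$ minimize $r_G$ on $K$, and put $r^\star=r_G(k^\star)$. Since
$s(\cz)\overset{p}{\to}s_G$ and $\cS$ is closed, (A) gives $s_G\in\cS$. The
constant map $k^\star$ belongs to $\cF$. Hence $\inf_{\cF}\rho=r^\star$ and
$|d^{-1}R^\star(\bth)-r^\star|\le\Delta_d$. Applying (B) to this constant map
gives deterministic $\eta_d\in\cF_d$ with $\rho(\eta_d)\to r^\star$. Because
$\tilde\eta_d$ minimizes $\hat R$ over $\cF_d$,
\begin{equation}\label{eq:sandwich}
r^\star\le\rho(\tilde\eta_d)\le d^{-1}\hat R(\tilde\eta_d)+\Delta_d
\le d^{-1}\hat R(\eta_d)+\Delta_d\le\rho(\eta_d)+2\Delta_d .
\end{equation}
So both $d^{-1}R(\tilde\eta_d;\bth)$ and
$d^{-1}\|\hth_{\mathrm{NOMAD}}-\bth\|_2^2$ differ from $d^{-1}R^\star(\bth)$
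by at most $\rho(\eta_d)-r^\star+4\Delta_d$. The expectation of this bound
tends to zero.\qed

\subsection*{S.5\quad Proof of Proposition~\ref{prop:scope}}

Let $I$ be as in S.2, and let $X\sim G$ and $W\sim N(0,1)$ be independent.

(i) Conditions \eqref{eq:score} and \eqref{eq:tweedie} give
$\varepsilon_I+l'(\theta_I+\varepsilon_I)\overset{p}{\to}0$. The pair
$(\theta_I,\varepsilon_I)$ converges in law to $(X,W)$, and $l'$ is
continuous. Hence $W+l'(X+W)=0$ almost surely. For $G$-almost every $x$, the
identity $w+l'(x+w)=0$ thus holds for almost every $w$, and by continuity for
every $w$. Taking $w=-x$ gives $x=l'(0)$.

(ii) Take $\theta_i=(-1)^i$, $t_{\max}=1$, $c_{\max}=0$, $\psi(x)=(x,x)$,
$\cS=[-1,1]^2$, and any sieve satisfying (B). Then $G$ is uniform on
$\{-1,1\}$ and $l'(z)=\tanh z-z$. For $d\ge2$ we have
$l_d'(z)=\tanh(z+\beta_d)-z$ with $\beta_d\to0$, so the requirements on $l_d'$
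in \eqref{eq:score} and \eqref{eq:envelope} hold. Let $\widehat l_d'$ be any
estimator that satisfies those two conditions, for instance $l'$ itself.

Let $H$ be the law of $\tanh(X+W)$. It is symmetric, with second moment
$v\in(0,1)$. By \eqref{eq:lln} applied to $(\bth,\beps)$, the vector
$(\tanh\check z_i)_{i\le d}$ has limit law $H$. Since
$\hat\mu_I-\tanh\check z_I\overset{p}{\to}0$, the argument of S.2 shows that
$\hmu$ also has limit law $H$. Here $s_H=s_G=0$ and
\[
r_H(a,0)=(1-a)^2+va^2,\qquad
r_G(a,0)=\tfrac12+2\bigl(a-\tfrac12\bigr)^2 .
\]
The chain \eqref{eq:sandwich}, with $H$ in place of $G$, gives
$r_H(\tilde\tau_d(0),0)\overset{p}{\to}\min_Kr_H$. Therefore
$\tilde\tau_d(0)\overset{p}{\to}1/(1+v)$. Applying \eqref{eq:risk} to $\bth$,
we conclude that
\[
\frac{R(\tilde\eta_d;\bth)-R^\star(\bth)}{d}\ \overset{p}{\to}\
2\Bigl(\frac1{1+v}-\frac12\Bigr)^2=\frac{(1-v)^2}{2(1+v)^2},
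\]
which is positive.\qed

\end{document}
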